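# Revenue-Optimal Nearly Efficient Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The revenue-optimal *efficient* combinatorial auction is well understood, while the revenue-optimal combinatorial auction is not. We solve, to leading order, the problem faced by a seller who will give up a small amount $\varepsilon$ of expected welfare. For any number $n\ge2$ of bidders, any number $m\ge 2$ of items, and a broad class of correlated distributions over general valuations, we prove that the optimal revenue is
$$\mathsf{Rev}(\mathrm{VCG})+c\sqrt\varepsilon+o(\sqrt\varepsilon)$$
for an explicit constant $c$ that is generically positive. The optimum is over all dominant-strategy, individually rational auctions, including randomized ones. It is attained, uniquely to leading order, by a deterministic affine maximizer whose parameters solve one linear system. The main step is a first-order Roberts theorem for combinatorial auctions that needs no independence-of-irrelevant-alternatives assumption. Finally, we show that the optimal auction can be learned from correlated bids with a number of samples that does not depend on $\varepsilon$.

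## 1 Introduction

A government selling spectrum cares mostly about efficiency and somewhat about revenue. If it insists on exact efficiency and cannot rule out any bidder types, it can earn no more than the Vickrey (1961)-Clarke (1971)-Groves (1973) (VCG) auction does. Balcan, Prasad, and Sandholm (2025) raise VCG prices with artificial competitors. Their $\boldsymbol f$-VCG auctions remain efficient as long as bidders accept small overcharges. When bidders refuse, extra revenue must be paid for with welfare. For that case they optimize only within the $\boldsymbol f$-VCG family, and they note that a global guarantee without the efficiency constraint would contain the open problem of optimal multi-item auction design. They also leave open how to learn from correlated bidders.

The question we study is: *among all truthful auctions that lose only a little welfare, which one earns the most, and how much does it earn?* The candidates form an infinite-dimensional class with no known characterization. An auction may use lotteries, withhold items, charge entry fees that depend on rival bids, or let losing bids decide close contests between winners. We show that near efficiency none of these tools improves the leading term. The seller should place a small artificial bid on each allocation, reweight the bidders slightly, and run VCG.

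### Summary of Contributions and Related Work

**Optimal nearly efficient auctions** We determine the leading term of the revenue-welfare frontier at its efficient end, including its constant, and identify the auction that attains it (Theorem 3.2). Bidders may be asymmetric and correlated, with arbitrary complements and substitutes. For exchangeable bidders, the optimal auction only adds a bonus to each partition of the items.

**A first-order Roberts theorem** The upper bound comes from a structural result. To first order, every truthful deformation of VCG is an affine maximizer plus lump-sum rebates (Theorem 3.3). As a consequence, artificial competition must change who wins in order to be first-order optimal. Auctions that only raise prices and cancel sales gain $o(\sqrt\varepsilon)$.

**Learning from correlated bids** The optimal parameters depend on finitely many statistics of the joint distribution. No conditional distribution has to be estimated (Theorem 4.1).

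**Scope** The results are asymptotic in $\varepsilon$ with $n$, $m$, and the distribution fixed, and we prove no rate for the $o(\sqrt\varepsilon)$ term. The distribution must have a positive density on all monotone valuations. Bidders known to be additive, for example, are not covered.

**Related work** Exactly efficient auctions were optimized by Krishna and Perry (1998), Balcan, Prasad, and Sandholm (2023), and Prasad, Balcan, and Sandholm (2025). The revenue-welfare tradeoff has been analyzed for one-dimensional types (Likhodedov and Sandholm 2004; Diakonikolas et al. 2012) and explored numerically for combinatorial auctions (Pham, Vaze, and Chin 2026). Optimal auctions with several bidders and items have been found for additive bidders with special independent distributions (Yao 2017; Liu, Liu, and Wang 2026; Yin 2026).

The closest work is by Jehiel, Meyer-ter-Vehn, and Moldovanu (2007). They introduced *mixed bundling auctions*, which attach bonuses to partitions, and showed that these beat the efficient auction for additive bidders. Sandholm and Likhodedov (2015) optimize revenue over affine maximizers. Our lower bound is a perturbation calculation in that tradition. Weighing first-order revenue against second-order deadweight loss goes back to Ramsey (1927) and Harberger (1964). Our contribution is the matching upper bound over all auctions. Without a welfare constraint, affine maximizers can be far from optimal under correlation (Sun et al. 2026).

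Roberts (1979) proved that deterministic truthful mechanisms with at least three outcomes on unrestricted domains are affine maximizers. Auction domains are restricted, since a bidder cares only about her own bundle. Lavi, Mu'alem, and Nisan (2003) give a related characterization for deterministic auctions under extra conditions, including independence of irrelevant alternatives. Dobzinski and Nisan (2015) construct nearly efficient truthful multi-unit auctions that are not affine maximizers. We borrow from this literature the idea that three-way ties force linearity. We must additionally eliminate the influence of losing bids.

## 2 Problem Formulation, Value Distributions, and Affine Maximizers

There are $n\ge2$ bidders and a set $M$ of $m\ge2$ items. Let $d=2^m-1$, and let $V\subset\mathbb R^d$ be the cone of monotone valuations with $v_i(\emptyset)=0$. Its interior $V^\circ$ consists of the strictly monotone valuations. Write $\Theta=V^n$ and $\Theta^\circ=(V^\circ)^n$.

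Let $\Gamma$ be the set of allocations $a=(a_1,\dots,a_n)$, and let $\Gamma^\circ$ be the set of *complete* allocations, which sell every item. The *grand* allocation $g^i$ gives everything to bidder $i$. Put $w_a(v)=\sum_iv_i(a_i)$ and $w(v)=\max_aw_a(v)$. Let $a^*$ and $a^{-i}$ be the efficient allocations at $v$ and at $(0,v_{-i})$. For almost every $v$, both are unique and complete, and $a^{-i}_i=\emptyset$.

**Auctions** An auction consists of measurable allocation probabilities $(x_a(v))_{a\in\Gamma}$ and expected payments $p_i(v)$. Truthful bidding gives utility $u_i(v)=\sum_ax_a(v)v_i(a_i)-p_i(v)$. The auction is *incentive compatible (IC)* if truthful bidding maximizes expected utility against every $v_{-i}$. It is *individually rational (IR)* if $u_i\ge0$ everywhere. Both conditions average only over the auction's own coins. For $v\sim D$, define
$$\mathsf{loss}(v)=w(v)-\sum_ax_a(v)w_a(v),\qquad \mathsf{Loss}=\mathbb E[\mathsf{loss}],\qquad \mathsf{Rev}=\mathbb E\sum_ip_i .$$
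Let $\mathsf{OPT}(\varepsilon)$ be the supremum of $\mathsf{Rev}$ over IC and IR auctions with $\mathsf{Loss}\le\varepsilon$. VCG gives utility $u_i^{\mathrm{VCG}}(v)=w(v)-w(0,v_{-i})$, so every auction satisfies
$$\mathsf{Rev}-\mathsf{Rev}(\mathrm{VCG})=-\mathsf{Loss}-\sum_i\mathbb E\big[u_i-u_i^{\mathrm{VCG}}\big].\tag{1}$$

**Value distributions** Throughout, $D$ is *admissible*. This means that it has a density $\rho$ with the following properties.

- (D1) $\rho$ is continuous and positive on $\Theta^\circ$, and zero elsewhere.
- (D2) $(1+|v|)^r\rho(v)$ is bounded for every $r$.
- (D3) For some $C$, we have $\rho(v)\le C(1+|v|)^C\rho(z)$ whenever $z\le v$ coordinatewise in $\Theta^\circ$.

Condition (D3) says that the seller can never all but rule out weaker types. As an example, multiply $\exp(-\sum_iv_i(M))$ by any continuous function of the whole profile that lies between $C^{-1}(1+|v|)^{-C}$ and $C(1+|v|)^C$, and normalize. These examples are already dense, in total variation, among all densities on $\Theta$.

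**Affine maximizers** For $\varphi=(\theta,\lambda)\in\mathbb R^n\times\mathbb R^{\Gamma^\circ}$, define the artificial bid on allocation $a$ by
$$\Phi_a(v)=\lambda_a+\sum_i\theta_iv_i(a_i).$$
When all $\theta_i>-1$, the auction $\mathrm{AM}(\varphi)$ picks a complete allocation maximizing $w_a+\Phi_a$. It charges weighted VCG payments, under which
$$u_i(v)=\frac{\max_{a\in\Gamma^\circ}(w_a+\Phi_a)(v)-\max_{a\in\Gamma^\circ}(w_a+\Phi_a)(0,v_{-i})}{1+\theta_i}.\tag{2}$$
It is deterministic, IC, and IR, and its payments are nonnegative.

## 3 Revenue-Optimal Nearly Efficient Auctions

The answer is expressed through the first-order revenue gain and the second-order welfare loss of affine maximizers.

For distinct $a,b\in\Gamma^\circ$, let the *tie set* $F_{ab}$ consist of the $v\in\Theta^\circ$ whose efficient allocations are exactly $a$ and $b$. It is a relatively open, possibly empty, subset of the hyperplane $\Pi_{ab}=\{w_a=w_b\}$. Let $\mu_{ab}$ be surface measure on $\Pi_{ab}$ divided by $|\nabla(w_a-w_b)|$.

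**Definition 3.1.** Let $\dot u_i^\varphi(v)=\Phi_{a^*}(v)-\Phi_{a^{-i}}(v)-\theta_iu_i^{\mathrm{VCG}}(v)$, and set
$$L(\varphi)=-\sum_i\mathbb E\big[\dot u_i^\varphi\big],\qquad Q(\varphi)=\sum_{\{a,b\}}\int_{F_{ab}}(\Phi_a-\Phi_b)^2\rho\,d\mu_{ab}.$$

Adding a constant to all $\theta_i$, or to all $\lambda_a$, changes none of these quantities. We therefore work in $P=\{\varphi:\sum_i\theta_i=\sum_a\lambda_a=0\}$, where the quadratic form $Q$ is positive definite (Lemma A.1). Let $\varphi^*\in P$ solve the linear system $Q(\varphi^*,\cdot)=L(\cdot)$, and put
$$c=\sqrt{2Q(\varphi^*)}=\max\{L(\varphi):Q(\varphi)\le2\}.$$

**Theorem 3.2.** *Let $n,m\ge2$ and let $D$ be admissible. As $\varepsilon\to0$,*
$$\mathsf{OPT}(\varepsilon)=\mathsf{Rev}(\mathrm{VCG})+c\sqrt\varepsilon+o(\sqrt\varepsilon).$$
*If $c>0$, the auction $A^*_\varepsilon=\mathrm{AM}(2\sqrt\varepsilon\,\varphi^*/c)$ has two further properties.*

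1. *Its loss is $(1+o(1))\varepsilon$ and its revenue is $\mathsf{OPT}(\varepsilon)+o(\sqrt\varepsilon)$.*
2. *Any IC and IR auctions with loss at most $\varepsilon$ and revenue $\mathsf{OPT}(\varepsilon)-o(\sqrt\varepsilon)$ choose the same allocation as $A^*_\varepsilon$ except with probability $o(\sqrt\varepsilon)$.*

The auction $A^*_\varepsilon$ departs from the efficient allocation with probability $\Theta(\sqrt\varepsilon)$. Part 2 therefore determines almost all of the departures that an optimal auction makes.

The theorem follows from the next two results. Complete proofs appear in App. A.

**Theorem 3.3 (first-order Roberts theorem).** *Let $t\to0$ along a sequence. Let $A_t$ be IC and IR auctions with $\mathsf{Loss}(A_t)\le t^2$ and $\mathsf{Rev}(A_t)\ge\mathsf{Rev}(\mathrm{VCG})-O(t)$. Then there are a subsequence, a vector $\varphi\in P$ with $Q(\varphi)\le2$, and nonnegative measures $\omega_i$ such that, for every $i$,*
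$$\frac{u_i^{A_t}-u_i^{\mathrm{VCG}}}{t}\,dv\ \longrightarrow\ \dot u_i^\varphi\,dv+dv_i\otimes\omega_i(dv_{-i})$$
*against continuous functions with compact support in $\Theta^\circ$.*

*Proof sketch.* To first order, an auction with loss $t^2$ misallocates only within distance $O(t)$ of a tie. In the limit it is described by a function $\sigma_{ab}$ on each tie set, recording how far the boundary between $a$ and $b$ has moved. Moving it costs at least $\frac12\int\sigma_{ab}^2\rho\,d\mu_{ab}$. By IC, each bidder affected by the tie must see $\sigma_{ab}$ as a difference of two prices that she cannot influence. We solve the resulting functional equations and find $\sigma_{ab}=\Phi_a-\Phi_b$. $\square$

The assumption $m\ge2$ is essential. With one item and two bidders, any increasing curve can separate the two winning regions.

Theorem 3.3 controls only compact subsets of the interior. The next lemma shows that no first-order revenue is hidden near the boundary or at infinity. We write $y^-=\max\{-y,0\}$.

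**Lemma 3.4.** *There is a positive function $Z$ with $\mathbb E[Z]<\infty$ such that, for every IC and IR auction and every $i$,*
$$\mathbb E\Big[\big((u_i-u_i^{\mathrm{VCG}})^-\big)^2\big/Z\Big]\le\mathsf{Loss}.$$

*Proof sketch.* Join $v_i$ by a segment to a type that wins nothing under VCG. By IR, that type is no worse off than under VCG. So if $v_i$ is worse off by $\Delta$, the auction must lose welfare of order $\Delta^2$ along the segment. Averaging over segments introduces a singularity where VCG prices are small, and we show that it is integrable. $\square$

### Consequences for Auction Design

**Corollary 3.5.**

1. *For $n=2$ we always have $c>0$. For every $n$, we have $c>0$ on a set of admissible distributions that is relatively open and dense in total variation.*
2. *As $\alpha\downarrow0$, $\mathrm{AM}(\alpha\varphi^*)$ maximizes expected welfare plus $\alpha\cdot\mathsf{Rev}$ over IC and IR auctions, up to $o(\alpha^2)$. It improves on VCG by $\alpha^2c^2/4+o(\alpha^2)$.*
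3. *IC and IR auctions with loss at most $\varepsilon$ that always give each bidder a subset of her efficient bundle earn at most $\mathsf{Rev}(\mathrm{VCG})+o(\sqrt\varepsilon)$. This includes $\boldsymbol f$-VCG auctions whose bidders refuse overcharges.*
4. *If $D$ is invariant under permuting the bidders, then $\theta^*=0$ and $\lambda_a^*$ depends only on the partition of the items induced by $a$. With $T_{ab}=\int_{F_{ab}}\rho\,d\mu_{ab}$, the bonuses solve*
$$\sum_{b\ne a}T_{ab}(\lambda^*_a-\lambda^*_b)=\sum_i\Pr[a^{-i}=a]-n\Pr[a^*=a]\qquad(a\in\Gamma^\circ).$$

Part 4 says that mixed bundling auctions are first-order optimal among all auctions. Its equations describe an electrical network whose nodes are allocations and whose conductances are tie densities. Current enters at the allocations that set prices and leaves at those that win. The optimal bonuses are the voltages.

**Example 3.6.** Take two bidders, two items, and $\rho(v)=\frac14e^{-v_1(M)-v_2(M)}$. By part 4, the only parameter is a bonus for selling the items together.

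Let $s$ and $rs$ be the larger and smaller of $v_1(M),v_2(M)$. The pair $(s,r)$ has density $\frac12r^2s^5e^{-s(1+r)}$ on $(0,\infty)\times(0,1)$. Given $(s,r)$, the two ways of splitting the items have independent welfares. Each is below $s$ with probability $1-r/2$ and has density $1/s$ at $s$. For a unit bonus, therefore,
$$L=2\big(1-\mathbb E[(1-r/2)^2]\big)=\tfrac{15}{16},\qquad Q=\mathbb E\big[2(1-r/2)/s\big]=\tfrac7{16}.$$
The seller should use a bonus of $\sqrt{32\varepsilon/7}$. To leading order this gains $15\sqrt{\varepsilon/56}\approx2\sqrt\varepsilon$, and no auction gains more.

## 4 Learning the Optimal Auction From Correlated Bids

An artificial competitor tailored to bidder $i$ requires the distribution of $v_i$ given $v_{-i}$. Under correlation, samples may reveal little about it. Theorem 3.2 shows that near efficiency the seller needs only $L$ and $Q$.

**The estimator** Draw $K$ independent profiles from $D$, and set $\eta=K^{-1/3}$. For each sample $v$, let $b^*$ be the second-best complete allocation. Define
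$$\hat L(\varphi)=-\frac1K\sum_v\sum_i\dot u_i^\varphi(v),\qquad \hat Q(\varphi)=\frac1{2K\eta}\sum_{v:\ w(v)-w_{b^*}(v)\le\eta}\big(\Phi_{a^*}(v)-\Phi_{b^*}(v)\big)^2.$$
Let $\hat\varphi$ maximize $\hat L-\hat Q/2$ over $P$. If there is no unique maximizer, set $\hat\varphi=0$. The fraction of the optimal gain that $\hat\varphi$ captures is
$$\mathsf{share}(\hat\varphi)=\lim_{t\downarrow0}\frac{\mathsf{Rev}(\mathrm{AM}(t\hat\varphi))-\mathsf{Rev}(\mathrm{VCG})}{\mathsf{OPT}\big(\mathsf{Loss}(\mathrm{AM}(t\hat\varphi))\big)-\mathsf{Rev}(\mathrm{VCG})},$$
with $\mathsf{share}(0)=0$.

**Theorem 4.1.** *Let $D$ be admissible with $c>0$. Then $\mathsf{share}(\hat\varphi)\to1$ in probability as $K\to\infty$. If $\rho$ is also continuously differentiable on $\Theta^\circ$ and $|\nabla\rho|$ decays as in (D2), then $\mathsf{share}(\hat\varphi)=1-O_{\mathbb P}(K^{-2/3})$.*

*Proof sketch.* Near-ties in the data estimate the integrals over the tie sets. By Theorem 3.2, the share is the cosine of the angle between $\hat\varphi$ and $\varphi^*$ in the inner product $Q$. Its deficit is therefore quadratic in the estimation error. Details are in App. B. $\square$

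The constants depend on $n$, $m$, and $D$. They do not depend on $\varepsilon$, even though the gain being competed for vanishes with $\varepsilon$.

### Computational Considerations

Each sample requires the $n+1$ winner determinations that VCG already performs, and one more with the best allocation excluded. The estimator then solves a linear system in at most $n+n^m$ unknowns. For fixed $n$ this is polynomial in the length of a bid. No nonconvex search over auction parameters is needed.

## 5 Conclusions and Future Research

We found the revenue-optimal combinatorial auction to leading order in the welfare that the seller gives up. It is a deterministic affine maximizer, it is unique to leading order, and it can be learned under correlation.

Three questions remain. The first is a rate for the error term, which would say how large a welfare loss the formula tolerates. The second is the answer for additive or unit-demand bidders, where VCG has more truthful deformations and our rigidity argument does not apply. The third is the frontier when side information rules out weak types. In that setting artificial competitors raise revenue even at zero loss, and it is open how best to combine them with artificial bids on allocations.

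## A Omitted Proofs From Section 3

**Notation** Let $e_S\in\mathbb R^d$ be the unit vector of bundle $S$, with $e_\emptyset=0$. Write $\nabla_j$ for the gradient in $v_j$ and $\partial_{j,S}$ for the derivative in $v_j(S)$. IC implies that $u_i$ is convex in $v_i$ with subgradient $\sum_ax_a(v)e_{a_i}$ (Rochet 1987).

Derivatives are taken in the sense of distributions. We use two standard facts about them.

- A distribution on a convex open set whose derivatives along a subspace vanish depends only on the remaining coordinates.
- *Sliding:* if $\partial_\zeta h=0$ near a segment $[v,v+\zeta]$, then $h(v+\cdot)=h(v+\zeta+\cdot)$ near $0$.

For $v_{-i}\in(V^\circ)^{n-1}$, let $w_{-i}(T)$ be the largest welfare that the bidders other than $i$ can obtain from the items $T$. Bidder $i$'s VCG prices are
$$q(S)=w_{-i}(M)-w_{-i}(M\setminus S).$$
Then $q\in V^\circ$ and $u_i^{\mathrm{VCG}}(v)=\max_S\,(v_i(S)-q(S))$.

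For $a\in\Gamma^\circ$, let $C_a\subset\Theta^\circ$ be the set where $a$ is the unique efficient allocation. Let $\Omega_a^i\subset(V^\circ)^{n-1}$ be the set of $v_{-i}$ for which $(a_j)_{j\ne i}$ is the unique best allocation of $M\setminus a_i$ to the bidders other than $i$. Both sets are open and convex, and $\Omega^i_{g^i}=(V^\circ)^{n-1}$. A pair $\{a,b\}$ *involves* bidder $i$ if $a_i\ne b_i$.

### Ties and Affine Maximizers

**Lemma A.1.** *The map $v\mapsto v_{-i}$ sends $C_a$ onto $\Omega^i_a$. If $\{a,b\}$ involves $i$, it sends $F_{ab}$ onto $\Omega_a^i\cap\Omega_b^i$. The form $Q$ is finite, and it is positive definite on $P$.*

*Proof.* The images clearly lie in the stated sets. Conversely, the type $v_i=q\in V^\circ$ is indifferent among all bundles. A small perturbation makes her set of favorite bundles exactly $\{a_i\}$, or exactly $\{a_i,b_i\}$.

Finiteness of $Q$ follows from (D2). Each $\Omega^i_a$ is nonempty: make each winner single-minded on her bundle, give losers the zero valuation, and perturb. Hence $F_{ag^i}\ne\emptyset$ for all $a\ne g^i$.

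If $Q(\varphi)=0$, then $\Phi_a=\Phi_{g^i}$ on all of $\Pi_{ag^i}$. Evaluating at $0$ gives $\lambda_a=\lambda_{g^i}$. Taking $a=g^j$ then gives $\theta_i=\theta_j$. So $\varphi\in P$ forces $\varphi=0$. $\square$

When $\{a,b\}$ involves $i$, the map $v\mapsto v_{-i}$ is a linear surjection on $\Pi_{ab}$. Almost-everywhere identities between functions of $v_{-i}$ therefore pass in both directions between $F_{ab}$ and $\Omega^i_a\cap\Omega_b^i$.

**Rescaling near a tie** For each ordered pair $(a,b)$ of distinct complete allocations, fix a vector $\xi=\xi_{ab}$ with $(w_a-w_b)(\xi)=1$. In the coordinates $v=y+s\xi$ with $y\in\Pi_{ab}$, we have $dv=d\mu_{ab}(y)\,ds$. For an auction and a scale $t$, define
$$f^t_{ab}(y,s)=(x_b\mathbf 1_{C_a})(y+ts\xi),\qquad s>0.$$
Then
$$\frac{\mathsf{Loss}}{t^2}\ \ge\ \sum_{(a,b)}\iint s\,f^t_{ab}(y,s)\,\rho(y+ts\xi)\,ds\,d\mu_{ab}(y),\tag{3}$$
with equality if the auction uses only complete allocations.

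The hyperplane $\Pi_{ab}$ is not a facet hyperplane of $\Theta$, since its equation involves at least two bidders. It also differs from $\Pi_{ab'}$ for $b'\neq a,b$, since three distinct $0/1$ vectors are never collinear. So almost every $y\in\Pi_{ab}$ lies either in $F_{ab}$ or outside the closure of $C_a$. In the second case, $f^t_{ab}(y,s)=0$ for small $t$.

**Lemma A.2.** *Fix $\varphi$. As $t\downarrow0$, the auction $\mathrm{AM}(t\varphi)$ satisfies*
$$\mathsf{Loss}=\tfrac12t^2Q(\varphi)+o(t^2),\qquad \mathsf{Rev}=\mathsf{Rev}(\mathrm{VCG})+tL(\varphi)+o(t).$$
*Its functions $f^t_{ab}$ converge almost everywhere to $f^\varphi_{ab}(y,s)=\mathbf 1[y\in F_{ab},\ s<\Phi_b(y)-\Phi_a(y)]$.*

*Proof.* Fix $y\in F_{ab}$ and $s>0$. For small $t$, the point $y+ts\xi$ lies in $C_a$, and only $a$ or $b$ can be chosen there. Apart from ties, $b$ is chosen exactly when $s<(\Phi_b-\Phi_a)(y+ts\xi)$. This gives the convergence.

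For small $t$ and any $y$, $f^t_{ab}(y,s)\ne0$ requires $s=O(1+|y|)$. So (D2) permits dominated convergence in (3), which gives the loss. The same argument shows that the probability of an inefficient allocation, divided by $t$, tends to $\sum_{\{a,b\}}\int_{F_{ab}}|\Phi_a-\Phi_b|\rho\,d\mu_{ab}$.

By (2), $(u_i-u_i^{\mathrm{VCG}})/t$ is $O(1+|v|)$. It tends to $\dot u_i^\varphi$ wherever $a^*$ and $a^{-i}$ are unique. Dominated convergence and (1) give the revenue. $\square$

### Proof of Lemma 3.4

It suffices to construct $Z$ for one bidder $i$ and then sum over bidders. Write $\Delta=u_i-u_i^{\mathrm{VCG}}$, and fix $v_{-i}\in(V^\circ)^{n-1}$.

**Step 1: one segment.** For $v_i\in V^\circ$, let $H=\lceil v_i(M)\rceil$ and $\bar q(S)=\min\{q(S),1\}$. For $0\le\tau\le1$, define
$$z_\tau(S)=\pi_S(\tau)\,v_i(S),\qquad \pi_S(\tau)=\tau+(1-\tau)\bar q(S)/H.$$
For nonempty $S$, the factors $\pi_S(\tau)$ lie in $(0,1]$ and are monotone in $S$. Hence $z_\tau\in V^\circ$ and $z_\tau\le z_1=v_i$. Also $z_0\le q$, so type $z_0$ has zero VCG utility. By IR, $\Delta(z_0)\ge0$.

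Let $y_S(\tau)$ be the probability that type $z_\tau$ receives $S$, and let
$$\delta_S(\tau)=u_i^{\mathrm{VCG}}(z_\tau)-z_\tau(S)+q(S).$$
Each $\delta_S$ is nonnegative and convex, with $\delta_S'\le H$. Any allocation giving $S$ to $i$ loses welfare at least $\delta_S$. Therefore, for almost every $\tau$,
$$\sum_Sy_S\delta_S\le\mathsf{loss}(z_\tau),\qquad-\frac{d}{d\tau}\Delta(z_\tau)=\sum_Sy_S\delta_S'.$$
For any $s>0$, convexity gives $\int_0^1\max\{\delta_S',0\}\,\mathbf 1[\delta_S\le s]\,d\tau\le s$. Where $\delta_S>s$, we have $y_S\delta_S'\le Hy_S\delta_S/s$. Thus
$$\Delta^-(v)\le2^ms+\frac Hs\int_0^1\mathsf{loss}(z_\tau)\,d\tau.$$
Optimizing over $s$ gives
$$\Delta^-(v)^2\le2^{m+2}H\int_0^1\mathsf{loss}(z_\tau)\,d\tau.\tag{4}$$

**Step 2: averaging over segments.** With $C$ from (D3), set
$$J(v_{-i})=\int_0^1\prod_{S\ne\emptyset}\frac1{\max\{\tau,\bar q(S)\}}\,d\tau,\qquad Z=2^{m+3}H^{d+3}\,C(1+|v|)^C\,J .$$
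By (4) and (D3),
$$\frac{\Delta^-(v)^2\rho(v)}{Z(v)}\le\frac1{2H^{d+2}J}\int_0^1(\mathsf{loss}\cdot\rho)(z_\tau,v_{-i})\,d\tau .$$
On the set of $v_i$ with a given $H$, the map $v_i\mapsto z_\tau$ is linear. Its determinant is at least $H^{-d}\prod_S\max\{\tau,\bar q(S)\}$. The integral of the right side over that set is therefore at most $\frac1{2H^2}\int(\mathsf{loss}\cdot\rho)(z,v_{-i})\,dz$. Summing over $H\ge1$ and integrating over $v_{-i}$ proves the inequality.

**Step 3: $Z$ is integrable.** Let $\kappa=1-\frac1{2d}$. Since $\max\{\tau,\bar q\}\ge\tau^{1/(2d)}\bar q^{\,\kappa}$, we have $J\le2\prod_{S\ne\emptyset}\bar q(S)^{-\kappa}$.

Fix $j\ne i$. Let $B_S$ be $j$'s bundle in a best allocation of $M\setminus S$ to the bidders other than $i$. Giving $S$ to $j$ as well shows that $q(S)\ge v_j(B_S\cup S)-v_j(B_S)$. By monotonicity, $q(S)\ge2^{-m}|X_S|$, where
$$X_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\big(v_j(B_S\cup T)-v_j(B_S)\big).$$
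Use Möbius coordinates $v_j(A)=\sum_{\emptyset\ne T\subseteq A}\tilde v(T)$. In them, $X_S=\sum_{S\subseteq T\subseteq S\cup B_S}\tilde v(T)$. So for each fixed family $(B_S)_S$, the linear map $\tilde v\mapsto(X_S)_S$ is triangular with unit diagonal, and hence invertible.

Since $\kappa<1$, the function $\prod_S\min\{|X_S|,1\}^{-\kappa}$ is integrable against any bounded function that decays faster than every polynomial. There are finitely many families $(B_S)_S$, so (D2) gives $\mathbb E[Z]<\infty$. $\square$

### The Functional Equation

In the next lemma, $-h^i_a$ plays the role of the first-order change in bidder $i$'s price for $a_i$, measured relative to her price for $M$.

**Lemma A.3.** *For all $i$ and $a\in\Gamma^\circ$, let $h^i_a$ be locally integrable on $\Omega^i_a$, with $h^i_{g^i}=0$. Suppose that whenever $\{a,b\}$ involves both $i$ and $j$,*
$$h^i_a(v_{-i})-h^i_b(v_{-i})=h^j_a(v_{-j})-h^j_b(v_{-j})\quad\text{a.e. on }F_{ab}.\tag{5}$$
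*Then there are $\varphi$ and constants $\beta_i$ such that, for all $i$ and $a$,*
$$h^i_a=\Phi_a-\theta_iw_a-\beta_i\quad\text{a.e. on }\Omega_a^i.\tag{6}$$

*Proof.* Call $j$ a *winner* of $a$ if $a_j\ne\emptyset$, and a *loser* otherwise.

Let $j\ne i$ and $a_j\ne b_j$. If $\Omega^i_a\cap\Omega^i_b$ is nonempty, then $a_i\ne b_i$ as well. A direction $\zeta$ in $j$'s coordinates with $\zeta(a_j)=\zeta(b_j)$ is tangent to $F_{ab}$ and leaves the right side of (5) unchanged. By Lemma A.1,
$$\nabla_j(h^i_a-h^i_b)\in\operatorname{span}(e_{a_j}-e_{b_j})\quad\text{on }\Omega^i_a\cap\Omega^i_b.\tag{7}$$
Taking $b=g^i$ gives
$$\nabla_jh^i_a\in\operatorname{span}(e_{a_j})\quad\text{on }\Omega^i_a,\quad\text{if }a_j\ne\emptyset.\tag{8}$$
Combining (7) with (8) applied to $b$ gives
$$\nabla_jh^i_a\in\operatorname{span}(e_{b_j})\quad\text{on }\Omega^i_a\cap\Omega^i_b,\quad\text{if }a_j=\emptyset\ne b_j.\tag{9}$$

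**Step 1: if $\emptyset\ne a_i\ne M$, then $h_a^i$ does not depend on losers' bids.** Write $h=h^i_a$ and $\Omega=\Omega^i_a$, and choose an item $k\in a_i$. The inequalities that define $\Omega$ within $(V^\circ)^{n-1}$ mention no bundle containing $k$.

For $j\ne i$, let $[k{\to}j]$ be the allocation giving $k$ to $j$ and everything else to $i$. Put $E_j=\Omega^i_{[k\to j]}$ and $G_j=\Omega^i_{g^j}$. Among the bidders other than $i$, bidder $j$ bids the most on $\{k\}$ in $E_j$, and wins all of $M$ in $G_j$. Since $\{k\}\ne M$, (8) for winners and (9) for losers give, for every $j\ne i$,
$$\partial_{j,M}h=0\ \text{ on }\Omega\cap E_j,\qquad\partial_{j,\{k\}}h=0\ \text{ on }\Omega\cap G_j.\tag{10}$$

Let $l$ be a loser. Start from a point of $\Omega$ where the bids on $\{k\}$ are distinct. While the top bidder $j$ on $\{k\}$ is not $l$, make two moves.

1. Raise $v_j(M)$ until the profile is in $G_j$. This move stays in $\Omega\cap E_j$.
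2. Lower $v_j(\{k\})$ to a positive value below all other bids on $\{k\}$. This move stays in $\Omega\cap G_j$.

By (10), sliding applies to both moves. After at most $n$ rounds the profile is in $E_l$, where $\partial_{l,M}h=0$. So $\partial_{l,M}h=0$ near the starting point too.

The possible starting points form an open subset of $\Omega$ of full measure that is closed under raising $v_l(M)$. Hence $h$ is invariant, almost everywhere on $\Omega$, under raising $v_l(M)$. Raising it carries any point of $\Omega$ into $G_l$, where (9) gives $\nabla_lh\in\operatorname{span}(e_M)$. It follows that $\nabla_lh=0$ on all of $\Omega$.

**Step 2: if $a_i\ne\emptyset$, then $h^i_a$ is affine.** Continue with $a$ as in Step 1. By Step 1, (8), and convexity of $\Omega$, we have $h^i_a=\psi_a(z)$. Here $z$ lists the values $z_j=v_j(a_j)$ of the winners $j\ne i$, and it ranges over a convex open set $Y$.

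For such a winner $j$, apply (7) with $b=[k{\to}j]$ in the direction $e_{a_j}+e_{\{k\}}$. This gives
$$\frac{\partial\psi_a}{\partial z_j}(z)=\psi_{[k\to j]}'\big(v_j(\{k\})\big)\quad\text{on }\Omega\cap E_j .$$
On this set, $(z,v_j(\{k\}))$ ranges over all of $Y\times(0,\infty)$. Indeed, without leaving $\Omega$ or changing $z$, we may reset $v_r(T\cup\{k\})=v_r(T)+s_r$ for all $r\neq i$ and $T\not\ni k$, with any numbers $s_r>0$. So both sides equal one constant. Taking $a=[k'{\to}j]$ with $k'\ne k$ shows that this constant does not depend on $k$. Call it $\theta_{ij}$, and set $\theta_{ii}=0$.

We conclude that there are constants $\lambda^i_a$, with $\lambda^i_{g^i}=0$, such that
$$h^i_a=\lambda^i_a+\sum_r\theta_{ir}v_r(a_r)\quad\text{whenever }a_i\ne\emptyset.\tag{11}$$

**Step 3: allocations with at least two winners.** Fix $i\ne j$. For an allocation $a$ in which $j$ wins, define
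$$R_a=h^i_a-h^j_a-\theta_{ij}w_a,$$
using the affine formula (11) for $h_a^j$. By (5), $R_a=R_b$ almost everywhere on $F_{ab}$ whenever $\{a,b\}$ involves $i$ and $j$.

A *split* divides $M$ between $i$ and $j$ with both parts nonempty. For a split $b$, (11) gives
$$R_b=\lambda^i_b-\lambda^j_b-(\theta_{ij}+\theta_{ji})\,v_i(b_i).$$
There are at least two splits. Any two splits $b,b'$ have $F_{bb'}\ne\emptyset$: scaling $v_j$ up produces a point of $\Omega^i_b\cap\Omega^i_{b'}$, and Lemma A.1 applies. The function $v_i(b_i)-v_i(b'_i)$ is not constant on $F_{bb'}$. Hence $\theta_{ij}=-\theta_{ji}$, and $\beta_{ij}:=\lambda^i_b-\lambda^j_b$ is the same for all splits $b$. Since $\theta_{ij}=-\theta_{ji}$, every $R_a$ is a function of $v_{-i}\in\Omega^i_a$ alone.

Now suppose that $a$ has winners $j$ and $l\notin\{i,j\}$. We claim that $R_a=\beta_{ij}$. Let $b$ be the split with $b_j=a_l$. The pair $\{a,b\}$ involves $i$ and $j$, so the claim holds on $\Omega^i_a\cap\Omega^i_b$. By (8) and sliding, it suffices to show that any point of $\Omega^i_a$ can be moved into this intersection by changing only winners' valuations, while keeping their values for their own bundles fixed.

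Let $\gamma>0$ be the margin by which $(a_r)_{r\ne i}$ is optimal at the given point. Make each winner $r\ne i$ single-minded on $a_r$, at her current value for it. This only lowers bids and preserves the welfare of $(a_r)_{r\ne i}$, so the margin is still at least $\gamma$. Then give $j$ an additional XOR bid of $v_l(a_l)+\gamma/2$ on the bundle $a_l$. Two things now hold.

- The allocation $(a_r)_{r\ne i}$ is still uniquely best for $M\setminus a_i$. An allocation using the new bid gains at most $\gamma/2$ over the one that hands $j$'s bundle to $l$, and the latter differs from $(a_r)_{r\ne i}$.
- Giving all of $a_l$ to $j$ is uniquely best for the items $a_l$. Winners have no value for proper subsets of $a_l$. The losers together obtain at most $v_l(a_l)$ from it, by optimality of $(a_r)_{r\ne i}$.

Finally, mix in a small multiple of the original profile to restore strict monotonicity. The resulting point lies in $\Omega^i_a\cap\Omega^i_b$, which proves the claim.

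Set $\beta_{ii}=0$. We have shown that for every non-grand $a$, every winner $j$ of $a$, and every $i$,
$$h^i_a=\beta_{ij}+\lambda^j_a+\sum_r(\theta_{ij}+\theta_{jr})\,v_r(a_r).\tag{12}$$

**Step 4: matching the constants.** For distinct $i,j,l$, take a split $a$ between $j$ and $l$. Write (12) once with winner $j$ and once with winner $l$. Comparing the coefficients of $v_l(a_l)$ and the constant terms gives
$$\theta_{ij}+\theta_{jl}=\theta_{il},\qquad\beta_{ij}+\beta_{jl}=\beta_{il}.$$
Both arrays are antisymmetric. So $\theta_{ij}=\theta_j-\theta_i$ and $\beta_{ij}=\beta_j-\beta_i$, where $\theta_j:=\theta_{1j}$ and $\beta_j:=\beta_{1j}$.

For each $a$, choose a winner $j$ and set $\lambda_a=\lambda^j_a+\beta_j$. Then (12) becomes (6) for all non-grand $a$. Equation (6) also holds for $a=g^i$, where both sides vanish.

**Step 5: the case $a=g^j$ with $j\ne i$.** Fix a bundle $S\ne\emptyset,M$. Almost every point of $\Omega^i_{g^j}$ lies in $\Omega^i_b$ for some $b$ with $b_i=S$. Such a $b$ is not grand, and $\{g^j,b\}$ involves $i$ and $j$. We already know (6) for three of the four terms in (5), and $w_{g^j}=w_b$ on the tie set. Solving for the fourth term gives (6) for $h^i_{g^j}$. $\square$

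### Proof of Theorem 3.3

We pass to subsequences without further comment.

**Step 1: limits of utilities.** Let $U^t_i=(u_i^{A_t}-u_i^{\mathrm{VCG}})/t$. Lemma 3.4 and Cauchy-Schwarz give $\mathbb E[(U_i^t)^-]\le\sqrt{\mathbb E[Z]}$. By (1) and the revenue hypothesis, $\sum_i\mathbb E[U^t_i]\le O(1)$. So each $\mathbb E|U^t_i|$ is bounded. By (D1), $U_i^t\,dv$ converges to a locally finite signed measure $U_i$ on $\Theta^\circ$, against continuous functions of compact support.

**Step 2: limits of allocations.** Incomplete allocations are chosen with probability $o(t)$. To see this, fix $\Lambda>0$. By Markov's inequality, the chosen allocation loses more than $\Lambda t$ with probability at most $t/\Lambda$. Suppose instead that $b$ leaves item $k$ unsold and loses at most $\Lambda t$. Then $v_j(b_j\cup\{k\})-v_j(b_j)\le\Lambda t$ for both $j=1$ and $j=2$. By (D2), this has probability $O(\Lambda^2t^2)$. Since $\Lambda$ is arbitrary, the claim follows.

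For complete allocations, let $f_{ab}\in[0,1]$ be a weak-$*$ limit of $f^t_{ab}$ in $L^\infty$. It vanishes for almost every $y\notin F_{ab}$. Define
$$\nu_{ab}(y)=\int_0^\infty f_{ab}(y,s)\,ds,\qquad\sigma_{ab}=\nu_{ba}-\nu_{ab}.$$
Because $0\le f_{ab}\le1$, we have $\int_0^\infty sf_{ab}\,ds\ge\nu_{ab}^2/2$. When these quantities are finite, equality holds only if $f_{ab}=\mathbf 1[s<\nu_{ab}]$.

Pass to the limit in (3) on compact subsets of $F_{ab}\times[0,\infty)$, and then let these subsets grow. This yields
$$\sum_{\{a,b\}}\int\sigma_{ab}^2\rho\,d\mu_{ab}\ \le\ \sum_{(a,b)}\int\nu_{ab}^2\rho\,d\mu_{ab}\ \le\ 2\sum_{(a,b)}\iint sf_{ab}\,\rho\,ds\,d\mu_{ab}\ \le\ 2.\tag{13}$$

For continuous $\chi$ with compact support in $\Theta^\circ$,
$$\frac1t\int_{C_a}\chi\,x_b\,dv=\iint\chi(y+ts\xi)f^t_{ab}\,ds\,d\mu_{ab}\ \longrightarrow\ \int_{F_{ab}}\chi\,\nu_{ab}\,d\mu_{ab}.$$
Indeed, the part with $s\le\Lambda$ converges by weak-$*$ convergence, and (3) bounds the rest by $\sup|\chi/\rho|/\Lambda$.

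Almost everywhere on $C_a$, IC gives $\nabla_iU^t_i=t^{-1}\sum_bx_b(e_{b_i}-e_{a_i})$. Taking limits,
$$\nabla_iU_i=\sum_{\{a,b\}}(e_{a_i}-e_{b_i})\,\sigma_{ab}\,\mathbf 1_{F_{ab}}\,\mu_{ab}.\tag{14}$$

**Step 3: reduction to Lemma A.3.** By (14), $U_i$ does not depend on $v_i$ inside the convex set $C_a$. It is given there by a distribution $\bar h^i_a$ on $\Omega^i_a$.

Suppose $\{a,b\}$ involves $i$. Near a point of $F_{ab}$, use coordinates $y+s\xi$ with $\xi$ supported on $i$'s coordinates and $(w_a-w_b)(\xi)=1$. Then (14) says that $U_i-\sigma_{ab}(y)\mathbf 1[s>0]$ is independent of $s$. It equals $\bar h^i_b$ for $s<0$ and $\bar h^i_a-\sigma_{ab}$ for $s>0$. Thus $\bar h^i_a-\bar h^i_b=\sigma_{ab}$ on $F_{ab}$.

Put $h^i_a=\bar h^i_a-\bar h^i_{g^i}$. For $a\ne g^i$, the set $F_{ag^i}$ projects onto $\Omega^i_a$, and $\sigma_{ag^i}$ is locally square integrable by (13). So $h^i_a$ is a locally integrable function. Equation (5) holds because both of its sides equal $\sigma_{ab}$.

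Lemma A.3 now gives $\varphi$, which we may normalize to lie in $P$, such that
$$\sigma_{ab}=\Phi_a-\Phi_b\quad\text{a.e. on every }F_{ab}.\tag{15}$$
By (13), $Q(\varphi)\le2$.

**Step 4: identifying the limit.** The function $\dot u_i^\varphi$ is a function of $v_{-i}$ plus $\Phi_{a^*}-\theta_iw$. The latter is independent of $v_i$ on each polyhedron $C_a$, and it jumps by $\Phi_a-\Phi_b$ across $F_{ab}$. By the divergence theorem and (15), $\nabla_i\dot u_i^\varphi$ equals the right side of (14). Therefore $U_i-\dot u_i^\varphi\,dv=dv_i\otimes\omega_i$ for some signed measure $\omega_i$.

Consider the open subset of $\Theta^\circ$ where $v_i(S)<q(S)$ for all $S\ne\emptyset$. There $u_i^{\mathrm{VCG}}=0$, so $U_i\ge0$ by IR. Also $a^*=a^{-i}$ almost everywhere on it, so $\dot u_i^\varphi=0$. This set projects onto $(V^\circ)^{n-1}$, and hence $\omega_i\ge0$. $\square$

### Proof of Theorem 3.2

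**Lower bound.** If $c=0$, use VCG. Otherwise let $\varphi^\circ=2\varphi^*/c$, so that $Q(\varphi^\circ)=2$ and $L(\varphi^\circ)=c$. Fix $\delta\in(0,1)$. By Lemma A.2, $\mathrm{AM}((1-\delta)\sqrt\varepsilon\,\varphi^\circ)$ has loss at most $\varepsilon$ for small $\varepsilon$, and it gains $(1-\delta)c\sqrt\varepsilon+o(\sqrt\varepsilon)$ over VCG. Let $\delta\to0$.

**Upper bound.** Take any sequence $t\to0$. Choose IC and IR auctions $A_t$ with loss at most $t^2$ and revenue $\mathsf{OPT}(t^2)-o(t)$. Since VCG is feasible, Theorem 3.3 applies. For continuous $\chi:\Theta^\circ\to[0,1]$ with compact support, Lemma 3.4 and Cauchy-Schwarz give
$$\mathbb E[U_i^t]\ge\mathbb E[\chi U_i^t]-\sqrt{\mathbb E[Z(1-\chi)^2]}.$$
Along the subsequence, the first term on the right tends to a limit of at least $\mathbb E[\chi\dot u_i^\varphi]$. Letting $\chi\uparrow1$ gives $\liminf\mathbb E[U_i^t]\ge\mathbb E[\dot u_i^\varphi]$. By (1),
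$$\limsup\frac{\mathsf{Rev}(A_t)-\mathsf{Rev}(\mathrm{VCG})}t\le L(\varphi)\le c.\tag{16}$$
Every sequence has such a subsequence, so the formula for $\mathsf{OPT}(\varepsilon)$ follows. Part 1 then follows from Lemma A.2.

**Uniqueness.** Let $c>0$, and take $A_t$ and the subsequence as above. By the lower bound, equality holds throughout (16). This forces $\varphi=\varphi^\circ$. Then $Q(\varphi)=2$, so every inequality in (13) is an equality. Hence $\nu_{ab}\nu_{ba}=0$ and $f_{ab}=\mathbf 1[s<\nu_{ab}]$. By (15), this means $f_{ab}=f_{ab}^{\varphi^\circ}$.

This limit takes only the values $0$ and $1$, while $f^t_{ab}\in[0,1]$. Weak-$*$ convergence therefore implies $\iint|f^t_{ab}-f^{\varphi^\circ}_{ab}|\,W\to0$ for every integrable $W\ge0$. By Lemma A.2, the same holds for the rescaled functions of $\mathrm{AM}(t\varphi^\circ)$.

Let $\bar x$ be the allocation rule of $\mathrm{AM}(t\varphi^\circ)$. The two auctions disagree with probability at most $\mathbb E\sum_{b\ne a^*}|x_b-\bar x_b|$. This sum has three parts.

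- Incomplete allocations $b$ contribute $o(t)$.
- Complete allocations with $s>\Lambda$ contribute $O(t/\Lambda)$, by (3).
- Complete allocations with $s\le\Lambda$ contribute $o(t)$. Here we use $W(y,s)=\mathbf 1[s\le\Lambda]\sup_{t\le1}\rho(y+ts\xi)$, which is integrable by (D2).

Letting $\Lambda\to\infty$ proves part 2 along a subsequence of every sequence, and hence in general. $\square$

### Proof of Corollary 3.5

*Part 1.* Note that $c>0$ exactly when $L\ne0$. Let $\varphi$ be a unit bonus on the grand allocations. Then $L(\varphi)$ is the mean of the bounded function
$$X=\#\{i:a^{-i}\text{ is grand}\}-n\,\mathbf 1[a^*\text{ is grand}].$$
For $n=2$, we have $X=2\cdot\mathbf 1[a^*\text{ is not grand}]$, which has positive mean. For $n\ge3$, we have $X=-1$ on an open set where bidder 1 wins everything and the others would divide the items in her absence. Mixing $\rho$ with a continuous density compactly supported in that set preserves admissibility and makes a zero mean negative. The condition $\mathbb E[X]\ne0$ is thus dense, and it is open because $X$ is bounded.

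*Part 2.* By (1) and Lemma 3.4, every IC and IR auction gains at most $n\sqrt{\mathbb E[Z]\cdot\mathsf{Loss}}$ in revenue over VCG. So only auctions with $\mathsf{Loss}=O(\alpha^2)$ can match VCG's objective. By Theorem 3.2, their improvement is at most
$$\max_{\varepsilon\ge0}\,(\alpha c\sqrt\varepsilon-\varepsilon)+o(\alpha^2)=\alpha^2c^2/4+o(\alpha^2).$$
By Lemma A.2, $\mathrm{AM}(\alpha\varphi^*)$ attains this.

*Part 3.* It suffices to consider sequences of such auctions that earn at least $\mathsf{Rev}(\mathrm{VCG})$. They never choose a complete allocation other than $a^*$, so every $f^t_{ab}$ is zero. By (15), $Q(\varphi)=0$, and so $\varphi=0$. The argument leading to (16) now bounds the gain by $o(t)$.

*Part 4.* Permuting the bidders preserves $L$, $Q$, and $P$, so it fixes the unique solution $\varphi^*$. Thus $\theta^*=0$, and $\lambda^*$ is constant on allocations that induce the same partition. The displayed equation is $Q(\varphi^*,\varphi)=L(\varphi)$ when $\varphi$ is a unit bonus on $a$. $\square$

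## B Omitted Proofs From Section 4

*Proof of Theorem 4.1.* Since $P$ is finite-dimensional, it suffices to control $\hat L(\varphi)$ and $\hat Q(\varphi)$ for finitely many fixed $\varphi$. The estimate $\hat L(\varphi)$ is unbiased, and its variance is $O(1/K)$ by (D2).

Let $D_{ab}\subset\Theta^\circ$ be the set where $a$ is the unique best and $b$ the unique second-best complete allocation. Then
$$\mathbb E[\hat Q(\varphi)]=\frac12\sum_{(a,b)}\int_{\Pi_{ab}}\int_0^1\big[\mathbf 1_{D_{ab}}(\Phi_a-\Phi_b)^2\rho\big](y+\eta s\xi)\,ds\,d\mu_{ab}(y).$$
We have $\mathbf 1_{D_{ab}}(y+\eta s\xi)=\mathbf 1_{F_{ab}}(y)$ unless $y$ is within $O(\eta)$ of one of finitely many hyperplanes different from $\Pi_{ab}$. By (D2), those $y$ contribute $O(\eta)$. Dominated convergence on the rest gives $\mathbb E[\hat Q(\varphi)]\to Q(\varphi)$. Under the gradient assumption, the mean value theorem makes the bias $O(\eta)$.

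The same calculation with fourth powers bounds the variance of $\hat Q(\varphi)$ by $O(1/(K\eta))$. So $(\hat L,\hat Q)\to(L,Q)$ in probability, with error $O_{\mathbb P}(K^{-1/3})$ under the gradient assumption. Since $Q$ is positive definite on $P$, the same two conclusions hold for $\hat\varphi\to\varphi^*\ne0$.

Finally, for $\hat\varphi\ne0$, Lemma A.2 and Theorem 3.2 give
$$\mathsf{share}(\hat\varphi)=\frac{L(\hat\varphi)}{c\sqrt{Q(\hat\varphi)/2}}=\frac{Q(\varphi^*,\hat\varphi)}{\sqrt{Q(\varphi^*)\,Q(\hat\varphi)}}=1-O\big(|\hat\varphi-\varphi^*|^2\big).\qquad\square$$
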